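\documentclass[titlepage,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\ri}{ri}

\begin{document}

\begin{titlepage}
\begin{center}
{\large\bf Prescribing the subgradient evolution of a time-invariant\\ convex Bolza problem in discrete time:\\ three auxiliary states suffice, two do not}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
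\end{center}
\vskip 1cm
\noindent{\bf Abstract}.\quad
Deride, Hermosilla and Solla proved that, under a primal and a dual qualification condition, Hamiltonian trajectories generate all the subgradients of the value function of a discrete-time convex Bolza problem. We determine what they can generate without these conditions, up to a decoupled factor in auxiliary state variables. At each horizon the generated set is an $F_\sigma$ set with convex sections, cut out of the graph of a subdifferential by a product set, and once empty it stays empty. Conversely, every sequence of subsets of $\R^n\times\R^n$ with these properties is produced by a single time-invariant, extended-valued convex Lagrangian with three auxiliary states. For every $n\geq1$, some such sequences cannot be produced with two. The construction also prescribes the primal and dual value functions at all horizons: any proper lower semicontinuous convex functions occur, provided their least duality gaps are nonnegative, nondecreasing and attained. Finally, with finite $C^\infty$ time-invariant data and two auxiliary states, the initial states that admit a Hamiltonian trajectory can form any nonempty $F_\sigma$ set, chosen anew at each horizon. This is impossible with real-analytic data.
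\vskip 1cm
\noindent{\bf Keywords}:\quad Convex Bolza problems, discrete-time systems, characteristic method, qualification conditions, duality gap.
\end{titlepage}

\section{Introduction}
We consider the discrete-time Bolza problem
\[\text{Minimize }\sum_{t=\tau+1}^TL_t(x_{t-1},\Delta x_t)+g(x_T)\quad\text{subject to }x_\tau=\xi,\]
where $\Delta x_t=x_t-x_{t-1}$ and the data are proper, convex and lower semicontinuous. A trajectory of the associated Hamiltonian system that meets the transversality condition yields a subgradient of the value function at its initial state. We call the set of all pairs (state, subgradient) obtained in this way the \emph{characteristic set}. Our question is which sets these can be, and how they can change with the horizon $k=T-\tau$.

Duality for convex Bolza problems was developed by Rockafellar \cite{Roc70} in continuous time and by Rockafellar and Wets \cite{RocWet83} in discrete time. In continuous time and under growth conditions, Rockafellar and Wolenski \cite{RocWol00} showed that the characteristic set is the whole graph of the subdifferential; see \cite{HerWol19} for state constraints. Our starting point is the discrete-time theorem of Deride, Hermosilla and Solla \cite[Theorem 3.2]{DHS}. It reaches the same conclusion when the primal problem is strictly feasible, their condition (H), and the dual problem is strictly feasible, their condition (H$'$). In the stochastic version \cite{ADH}, the dual condition is replaced by the existence of a minimizer.

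Duality gaps and non-attainment in the absence of such conditions are classical; see \cite[Section 30]{RocBook70}, the classification of duality states in \cite{BCK69}, and the recent examples in \cite{Vie26}. Exactness can be restored by modifying the optimality system, through facial reduction \cite{BorWol81,Sco25} or limits of subgradients \cite{Thi97}. None of this says how much of the unmodified characteristic method survives. It might still hold for a dense set of initial states when the primal and dual value functions are conjugate, or at all long horizons of a time-invariant problem. The closest realization results that we know are static. Klee \cite{Kle59} obtained convex $F_\sigma$ sets as projections of closed convex sets, and Ma and Sun \cite{MaSun26} prescribed independently the dimensions of the subdifferentials of a convex function and of its conjugate.

We make three contributions. First, we characterize the sequences of characteristic sets up to a decoupled factor in auxiliary states (Theorem \ref{thm:main}). Each set has to satisfy three elementary conditions, and the only link between horizons is that an empty set is followed by empty sets. All such sequences occur for a time-invariant Lagrangian with three auxiliary states. The value functions can be prescribed too (Corollary \ref{cor:values}): apart from a borderline case, the only link between horizons is that the least duality gap does not decrease. Second, we prove the matching lower bound. Two auxiliary states do not suffice for time-invariant problems, whereas two is the exact number needed if the Lagrangian may depend on time. Third, we show that keeping just one of (H) and (H$'$) does not rescue the method, even for finite $C^\infty$ data or for a constrained Linear-Quadratic regulator. For instance, every set of positive integers is the set of horizons at which the method is exact for some smooth unconstrained time-invariant problem in $\R^3$.

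\subsection{Notation and essentials}
We write $\Gamma_0(\R^n)$ for the proper, convex, lower semicontinuous (l.s.c.) functions on $\R^n$. The conjugate, the recession function and the graph of the subdifferential of $J$ are $J^*$, $J^\infty$ and $\gph\partial J$. The indicator and support functions of $S$ are $\delta_S$ and $\sigma_S$, and $\mathcal N_S$ is its normal cone.

An $F_\sigma$ subset of $\R^n$ is a countable union of compact sets. This class is stable under products, finite intersections, linear images and convex hulls. A set $P\subset\R^n\times\R$ is an \emph{upper set} if $(x,a)\in P$ and $a'\geq a$ imply $(x,a')\in P$. Its \emph{lower boundary} is the function $x\mapsto\inf\{a\mid(x,a)\in P\}$. The \emph{sections} of $C\subset\R^n\times\R^n$ are the sets $\{x\mid(x,\eta)\in C\}$ and $\{\eta\mid(x,\eta)\in C\}$. For $C'\subset\R^d\times\R^d$ we put
\[C\otimes C':=\{((x,z),(\eta,q))\mid(x,\eta)\in C,\ (z,q)\in C'\}.\]

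We use the following facts from \cite[Theorems 8.6, 9.2, 9.3 and 13.3]{RocBook70}, for functions in $\Gamma_0$.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} $J^\infty(u)\leq0$ if and only if $s\mapsto J(w+su)$ is nonincreasing for every $w$, and it is enough that this hold for one $w\in\dom J$. Moreover, $J^\infty=\sigma_{\dom J^*}$, and $(J_1+J_2)^\infty=J_1^\infty+J_2^\infty$ when $J_1+J_2$ is proper.
\item\label{F2} If $J^\infty(0,e)\leq0$ implies $J^\infty(0,-e)\leq0$, then the set $\{(x,a)\mid J(x,z)\leq a\text{ for some }z\}$ is closed.
\end{enumerate}

\section{Convex Bolza problems without qualification}
Throughout, $L_t\in\Gamma_0(\R^n\times\R^n)$ and $g\in\Gamma_0(\R^n)$. It is convenient to work with the stage costs
\[E_t(x,y):=L_t(x,y-x).\]
For the horizon $k=T-\tau$, the primal and dual value functions are
\begin{align}
\vartheta^k(\xi)&:=\inf\Big\{\sum_{t=\tau+1}^TE_t(x_{t-1},x_t)+g(x_T)\ \Big|\ x_\tau=\xi\Big\},\tag{P}\label{P}\\
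\omega^k(\eta)&:=\inf\Big\{\sum_{t=\tau+1}^TE_t^*(\eta_{t-1},-\eta_t)+g^*(\eta_T)\ \Big|\ \eta_\tau=\eta\Big\}.\tag{D}\label{D}
\end{align}
These are the functions $\vartheta_\tau$ and $\omega_\tau$ of \cite{DHS}, because $E_t^*(\eta_{t-1},-\eta_t)=L_t^*(\Delta p_t,p_t)$ for the costate $p_t=-\eta_t$. The problem is \emph{time-invariant} if $L_t$ does not depend on $t$. In that case every object indexed by $k$ is independent of $T$, and is defined for all $k\geq0$.

A \emph{characteristic} is a sequence $\{(x_t,p_t)\}_{t=\tau}^T$ such that
\begin{equation}\label{eq:EL}
(\Delta p_t,p_t)\in\partial L_t(x_{t-1},\Delta x_t)\quad(\tau<t\leq T),\qquad-p_T\in\partial g(x_T).
\end{equation}
The first inclusion is the Euler--Lagrange form of the Hamiltonian system of \cite[Section 3]{DHS}. It can be written as $(\eta_{t-1},-\eta_t)\in\partial E_t(x_{t-1},x_t)$. The \emph{characteristic set} $\cC^k$ consists of the initial values $(x_\tau,-p_\tau)$ of all characteristics.

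\subsection{Weak duality and attainment}
To record attainment as well as values, let $\cP^k$ be the set of $(\xi,a)$ such that some trajectory in \eqref{P} has cost at most $a$. Define $\cD^k$ in the same way from \eqref{D}. Then $\cP^0=\epi g$, $\cD^0=\epi g^*$, $\cC^0=\gph\partial g$ and, with $E=E_{T-k}$,
\begin{equation}\label{eq:rec}
\begin{aligned}
\cP^{k+1}&=\{(x,a+a')\mid E(x,y)\leq a,\ (y,a')\in\cP^k\},\\
\cD^{k+1}&=\{(\eta,b+b')\mid E^*(\eta,-\zeta)\leq b,\ (\zeta,b')\in\cD^k\},\\
\cC^{k+1}&=\{(x,\eta)\mid(\eta,-\zeta)\in\partial E(x,y),\ (y,\zeta)\in\cC^k\}.
\end{aligned}
\end{equation}

Condition (H) asks for a trajectory with $(x_{t-1},x_t)\in\ri\dom E_t$ for all $t$ and $x_T\in\ri\dom g$, and (H$'$) asks the same of \eqref{D}. In our notation, \cite[Propositions 2.4 and 2.6]{DHS} state that
\begin{equation}\label{eq:DHS}
\text{(H)}\ \Longrightarrow\ \cD^k=\epi(\vartheta^k)^*,\qquad\text{(H$'$)}\ \Longrightarrow\ \cP^k=\epi(\omega^k)^*.
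\end{equation}
By \cite[Theorem 3.2]{DHS}, the two conditions together give $\cC^k=\gph\partial\vartheta^k$.

\begin{dfn}
A \emph{weakly dual pair} on $\R^n$, or simply a \emph{pair}, consists of nonempty convex $F_\sigma$ upper sets $P,D\subset\R^n\times\R$ whose \emph{gap}
\[\gamma(P,D):=\inf\{a+b-x\cdot\eta\mid(x,a)\in P,\ (\eta,b)\in D\}\]
is nonnegative. Its \emph{contact set} is the set of $(x,\eta)$ such that $a+b=x\cdot\eta$ for some $(x,a)\in P$ and $(\eta,b)\in D$.
\end{dfn}

\begin{prop}\label{prop:nec}
Suppose that $\cP^k$ and $\cD^k$ are nonempty, as is the case if $\cC^k\neq\emptyset$. Then they form a pair with lower boundaries $\vartheta^k,\omega^k$ and contact set $\cC^k$. If $k\geq1$, then $\gamma(\cP^k,\cD^k)\geq\gamma(\cP^{k-1},\cD^{k-1})$.
\end{prop}
\begin{proof}
Both sets are projections of closed convex epigraphs, so they are convex $F_\sigma$ upper sets. Their lower boundaries are $\vartheta^k$ and $\omega^k$ by definition. For a primal and a dual trajectory, the sum of the two costs minus $x_\tau\cdot\eta_\tau$ equals
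\begin{multline}\label{eq:defect}
\sum_{t=\tau+1}^T\big[E_t(x_{t-1},x_t)+E_t^*(\eta_{t-1},-\eta_t)-x_{t-1}\cdot\eta_{t-1}+x_t\cdot\eta_t\big]\\
+\big[g(x_T)+g^*(\eta_T)-x_T\cdot\eta_T\big].
\end{multline}
Each bracket is nonnegative by the Fenchel--Young inequality, and they all vanish exactly when \eqref{eq:EL} holds. Deleting the first bracket gives the same expression for the horizon $k-1$, which proves the last claim.
\end{proof}

\subsection{Admissible sets}
Contact sets can be described without reference to pairs.

\begin{dfn}
Let $V\in\Gamma_0(\R^n)$. A set $C\subset\R^n\times\R^n$ is \emph{admissible for} $V$ if it is $F_\sigma$, all its sections are convex, and
\[C=\gph\partial V\cap(A\times B)\qquad\text{for some }A,B\subset\R^n.\]
It is \emph{admissible} if it is admissible for some $V$. The empty set is admissible.
\end{dfn}

For example, the sets admissible for $\frac12|\cdot|^2$ are the $F_\sigma$ subsets of the diagonal.

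\begin{prop}\label{prop:adm}
The contact set of a pair is admissible. Conversely, a set that is admissible for $V$ is the contact set of a pair with lower boundaries $V$ and $V^*$.
\end{prop}
\begin{proof}
Let $C$ be the contact set of $(P,D)$. It is $F_\sigma$, as a projection of an $F_\sigma$ set. Put $V(x):=\sup_{(\eta,b)\in D}\{x\cdot\eta-b\}$. Then $V\in\Gamma_0(\R^n)$, $P\subset\epi V$ and $D\subset\epi V^*$. An equality $a+b=x\cdot\eta$ forces $a=V(x)$, $b=V^*(\eta)$ and $\eta\in\partial V(x)$. Hence $C=\gph\partial V\cap(A\times B)$, where
\[A=\{x\mid(x,V(x))\in P\},\qquad B=\{\eta\mid(\eta,V^*(\eta))\in D\}.\]
The nonempty sections of $C$ have the form
\begin{equation}\label{eq:sections}
\{x\mid(x,x\cdot\eta-V^*(\eta))\in P\}\quad\text{or}\quad\{\eta\mid(\eta,x\cdot\eta-V(x))\in D\},
\end{equation}
so they are convex.

For the converse we may take $A$ and $B$ to be the projections of $C$, which are $F_\sigma$. Let $P$ be the convex hull of
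\[\{(x,a)\mid a>V(x)\}\cup\{(x,V(x))\mid x\in A\},\]
and define $D$ likewise from $V^*$ and $B$. The set $P$ is $F_\sigma$ and lies between the strict epigraph and the epigraph of $V$, and similarly for $D$. So $(P,D)$ is a pair with lower boundaries $V,V^*$, and its contact set contains $C$.

Suppose that $a+b=x\cdot\eta$, where $(x,a)=\sum_i\lambda_i(x_i,a_i)$ and $(\eta,b)=\sum_j\mu_j(\eta_j,b_j)$ are convex combinations of generators with positive weights. Then
\[\sum_{i,j}\lambda_i\mu_j(a_i+b_j-x_i\cdot\eta_j)=0,\]
and so every term vanishes. Thus $x_i\in A$, $\eta_j\in B$ and $\eta_j\in\partial V(x_i)$, that is, $(x_i,\eta_j)\in C$ for all $i,j$. Convexity of the sections gives first $(x,\eta_j)\in C$ and then $(x,\eta)\in C$.
\end{proof}

\subsection{Encoding countably many pairs in one function}
Part (a) of the next lemma is a functional form of the result of Klee mentioned in the introduction. We include a proof.

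\begin{lem}\label{lem:lift}
\begin{enumerate}[label=(\alph*)]
\item Every nonempty convex $F_\sigma$ set is the domain of some $h\in\Gamma_0$ with $h\geq|\cdot|^2$.
\item Let $P\subset\R^N\times\R$ be a nonempty convex $F_\sigma$ upper set. There is $\varphi\in\Gamma_0(\R^N\times\R)$ such that $\varphi(w,s)$ is nonincreasing in $s$, equals $+\infty$ for $s<0$, and $P=\bigcup_s\epi\varphi(\cdot,s)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Write the set as an increasing union of closed sets $Y_m$, $m\geq1$. The function $u\mapsto|u|^2+\inf\{m\mid u\in Y_m\}$ is proper, l.s.c.\ and grows superlinearly. The convex hull $h$ of such a function is proper and l.s.c., and $\dom h$ is the convex hull of the original domain \cite[Corollary 3.47]{RocWetBook}. Clearly $h\geq|\cdot|^2$.

(b) Take $h$ from (a) with $\dom h=P$, and put $\varphi(w,s):=\inf\{a\mid h(w,a)\leq s\}$. This function is convex. Since $h(w,a)\leq s$ implies $a^2\leq s$, the infimum is attained when it is not $+\infty$, and $\varphi$ is proper and l.s.c. The other properties follow from the definition.
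\end{proof}

The next proposition is the main construction. Let $I$ be a nonempty, at most countable set. Consider bounded families of nonzero vectors $e_k,\nu_k\in\R^d$, $k\in I$, such that
\begin{equation}\tag{S}\label{S}
e_k\cdot\nu_k=0\quad\text{and}\quad\sup_{j\neq k}\max\{e_k\cdot\nu_j,\ e_j\cdot\nu_k\}<0,\qquad\forall k\in I.
\end{equation}
If $I$ is a singleton, two orthogonal vectors will do. If $I=\{0,1,2,\ldots\}$ and $d=3$, we take $\theta_k=1/(k+1)$ and
\begin{equation}\label{eq:cone}
e_k=(\cos\theta_k,\sin\theta_k,1),\qquad\nu_k=(\cos\theta_k,\sin\theta_k,-1).
\end{equation}
Then $e_k\cdot\nu_j=\cos(\theta_k-\theta_j)-1$, and \eqref{S} holds because each $\theta_k$ is isolated from the others.

\begin{prop}\label{prop:encode}
Assume \eqref{S}, and let $(P_k,D_k)$, $k\in I$, be arbitrary pairs on $\R^N$. There is $M\in\Gamma_0(\R^N\times\R^d)$ such that, for every $k\in I$,
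\begin{align*}
P_k&=\{(w,a)\mid M(w,z)\leq a\text{ for some }z\in\R e_k\},\\
D_k&=\{(\pi,b)\mid M^*(\pi,q)\leq b\text{ for some }q\perp e_k\}.
\end{align*}
\end{prop}
\begin{proof}
We place countably many compact sets in $\epi M$ and in $\epi M^*$. Some of them supply the required points, and the others exclude the unwanted points of the opposite epigraph.

\smallskip
\emph{Step 1: the blocks.} Apply Lemma \ref{lem:lift}(b) to $P_k$ and $D_k$ to obtain $\varphi_k$ and $\varphi'_k$. Define $\Phi_k,\Psi_k\in\Gamma_0(\R^N\times\R^d)$ by
\[\Phi_k(w,se_k):=\varphi_k(w,s),\qquad\Psi_k(\pi,s\nu_k):=\varphi'_k(\pi,s),\]
with the value $+\infty$ elsewhere. We have $\Psi_k^*(w,z)=(\varphi'_k)^*(w,\nu_k\cdot z)$. The function $(\varphi'_k)^*(w,r)$ equals $+\infty$ for $r>0$, because $\varphi'_k$ is nonincreasing in $s$. It is nondecreasing in $r$, because $s\geq0$ on $\dom\varphi'_k$. Therefore $\epi\Psi_k^*$ has a countable dense subset $O_k$ whose points $(w,z,a)$ satisfy $\nu_k\cdot z<0$.

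The \emph{primal blocks of index} $k$ are of two kinds:
\begin{itemize}
\item \emph{inner blocks}, the nonempty sets $\{(w,me_k,a)\in\epi\Phi_k\mid|w|+|a|\leq m\}$ with $m=1,2,\ldots$;
\item \emph{outer blocks}, the singletons contained in $O_k$.
\end{itemize}
Each block is compact, and all its points have the same component $z$. To \emph{shift} it is to add $se_k$ to that component, for some $s\geq0$. A shifted inner block stays in $\epi\Phi_k$, and a shifted outer block stays in $\epi\Psi_k^*$.

\emph{Dual blocks} are defined by exchanging $(\Phi_k,e_k)$ with $(\Psi_k,\nu_k)$. Thus the inner ones lie in $\epi\Psi_k$, the outer ones form a dense subset of $\epi\Phi_k^*$ on which $e_k\cdot q<0$, and they are shifted along $\nu_k$.

\smallskip
\emph{Step 2: the shifts.} We claim that all the blocks can be shifted so that the following conditions hold.
\begin{enumerate}[label=(\roman*)]
\item For every $j\in I$, each primal block satisfies $z\cdot\nu_j<0$ and each dual block satisfies $e_j\cdot q<0$, unless it is an inner block of index $j$.
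\item $a+b\geq w\cdot\pi+z\cdot q$ whenever $(w,z,a)$ is in a primal block and $(\pi,q,b)$ is in a dual block.
\end{enumerate}
List all the blocks, primal and dual, in one sequence, and shift them one at a time. By symmetry, suppose that the current block $X$ is primal, of index $k$. By \eqref{S} and the boundedness of the $\nu_j$, every large shift gives (i) for all $j\neq k$ at once. If $X$ is outer, then (i) for $j=k$ holds for every shift.

Let $Y$ be one of the finitely many dual blocks already shifted, and let $q$ be its component in $\R^d$. If $e_k\cdot q<0$, then (ii) holds between $X$ and $Y$ for every large shift, by compactness. Otherwise (i) shows that $Y$ is inner of index $k$, so $Y\subset\epi\Psi_k$. In this case (ii) holds for every shift of $X$. Indeed, if $X$ is outer, it is the Fenchel--Young inequality for $\Psi_k$. If $X$ is inner, then $z\cdot q=0$, $(w,a)\in P_k$ and $(\pi,b)\in D_k$, so it follows from $\gamma(P_k,D_k)\geq0$. A large enough shift therefore meets all the requirements, and the claim follows by induction.

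\smallskip
\emph{Step 3: the function.} Let $M(w,z)$ be the supremum of $w\cdot\pi+z\cdot q-b$ over all points $(\pi,q,b)$ of the shifted dual blocks. By (ii), $\epi M$ contains the shifted primal blocks. Hence $M\in\Gamma_0$, and by definition $\epi M^*$ contains the shifted dual blocks. Every point of $P_k$ or $D_k$ is the projection of a point of an inner block of index $k$. This proves the inclusions ``$\subset$''.

Conversely, let $M(w,z)\leq a$ with $z\in\R e_k$. Since $z\cdot\nu_k=0$, the inequality $a+b\geq w\cdot\pi+z\cdot q$ holds also on the \emph{unshifted} outer dual blocks of index $k$. By density it holds on $\epi\Phi_k^*$. Thus $\Phi_k(w,z)=\Phi_k^{**}(w,z)\leq a$, and $(w,a)\in P_k$. Likewise, let $M^*(\pi,q)\leq b$ with $q\perp e_k$. The same inequality then holds for all $(w,z,a)\in O_k$, hence on $\epi\Psi_k^*$. Thus $\Psi_k(\pi,q)\leq b$, and $(\pi,b)\in D_k$.
\end{proof}

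\section{Evolution of the characteristic sets}
We now let the state be $(x,z)\in\R^n\times\R^d$, and call the coordinates of $z$ the \emph{auxiliary states}. They are required to contribute only a separate factor on which the characteristic method is exact.

\begin{dfn}\label{dfn:real}
A problem on $\R^n\times\R^d$ \emph{realizes the sets} $C_k\subset\R^n\times\R^n$ if there are $c_k\in\Gamma_0(\R^d)$ such that
\[\cC^k=C_k\otimes\gph\partial c_k\qquad\text{at every horizon }k\geq1.\]
It \emph{realizes the functions} $(\phi_k,\psi_k)$ if there are $c_k\in\Gamma_0(\R^d)$ such that
\[\vartheta^k(x,z)=\phi_k(x)+c_k(z),\quad\omega^k(\eta,q)=\psi_k(\eta)+c_k^*(q)\qquad\text{at every horizon }k\geq1.\]
\end{dfn}

\subsection{Three auxiliary states suffice}
Let $\ell_k:=\R e_k\subset\R^3$, with $e_k$ as in \eqref{eq:cone}. In the construction below, the auxiliary state lies on $\ell_k$ when $k$ steps remain.

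\begin{prop}\label{prop:three}
Let $(P_k,D_k)$, $k\geq1$, be pairs on $\R^n$ with lower boundaries $\phi_k,\psi_k$. Suppose that for each $k\geq1$ there are $y_k,\zeta_k\in\R^n$ such that $\alpha_k:=\phi_k(y_k)$ and $\beta_k:=\psi_k(\zeta_k)$ satisfy
\begin{equation}\tag{R}\label{R}
(y_k,\alpha_k)\in P_k,\quad(\zeta_k,\beta_k)\in D_k,\quad\alpha_k+\beta_k-y_k\cdot\zeta_k\leq\gamma(P_{k+1},D_{k+1}).
\end{equation}
Then there is a time-invariant problem on $\R^n\times\R^3$ such that, for all $k\geq1$,
\begin{equation}\label{eq:three}
\begin{aligned}
\cP^k&=\{(x,z,a)\mid(x,a)\in P_k,\ z\in\ell_k\},\\
\cD^k&=\{(\eta,q,b)\mid(\eta,b)\in D_k,\ q\in\ell_k^\perp\}.
\end{aligned}
\end{equation}
\end{prop}
\begin{proof}
Set $P_0=D_0=\epi\frac12|\cdot|^2$, $y_0=\zeta_0=0$ and $g(x,z)=\frac12|x|^2+\delta_{\ell_0}(z)$. Then \eqref{R} and \eqref{eq:three} hold for $k=0$. For $k\geq0$ define
\begin{align*}
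\hat P_k&:=\{(x,z,y_k,a-\alpha_k)\mid(x,a)\in P_{k+1},\ z\in\ell_{k+1}\},\\
\hat D_k&:=\{(\eta,q,-\zeta_k,b-\beta_k)\mid(\eta,b)\in D_{k+1},\ q\in\ell_{k+1}^\perp\}.
\end{align*}
These sets form a pair on $\R^n\times\R^3\times\R^n$, since by \eqref{R}
\[\gamma(\hat P_k,\hat D_k)=\gamma(P_{k+1},D_{k+1})-(\alpha_k+\beta_k-y_k\cdot\zeta_k)\geq0.\]
Let $M$ be given by Proposition \ref{prop:encode} for these pairs and the vectors \eqref{eq:cone}. We use at every step the stage cost
\[E\big((x,z),(y,z')\big):=M\big((x,z,y),z'\big).\]
Suppose that \eqref{eq:three} holds for $k$. In \eqref{eq:rec} the next auxiliary state ranges over $\ell_k$, and its dual counterpart ranges over $\ell_k^\perp$. Proposition \ref{prop:encode} therefore gives
\begin{align*}
\cP^{k+1}&=\{(x,z,a+a')\mid(x,z,y,a)\in\hat P_k,\ (y,a')\in P_k\},\\
\cD^{k+1}&=\{(\eta,q,b+b')\mid(\eta,q,-\zeta,b)\in\hat D_k,\ (\zeta,b')\in D_k\}.
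\end{align*}
Here necessarily $y=y_k$ and $\zeta=\zeta_k$. By \eqref{R}, $a'$ ranges over $[\alpha_k,\infty)$ and $b'$ over $[\beta_k,\infty)$. This is \eqref{eq:three} for $k+1$.
\end{proof}

\begin{cor}\label{cor:values}
Let $\phi_k,\psi_k$, $k\geq1$, be proper functions on $\R^n$, and let
\[\gamma_k:=\inf_{x,\eta}\{\phi_k(x)+\psi_k(\eta)-x\cdot\eta\}.\]
If a time-invariant problem realizes these functions, then they are convex, their strict epigraphs are $F_\sigma$, and $0\leq\gamma_1\leq\gamma_2\leq\cdots$. Conversely, assume these properties, and assume that the infimum $\gamma_k$ is attained whenever $\gamma_k=\gamma_{k+1}$. Then a time-invariant problem with three auxiliary states realizes the functions.
\end{cor}
\begin{proof}
The strict epigraph of $\vartheta^k$ is $\bigcup_{m\geq1}(\cP^k+(0,1/m))$, which is convex and $F_\sigma$. Fixing $z\in\dom c_k$ gives the same properties for $\phi_k$, and $\psi_k$ is treated similarly. The minimum of $c_k(z)+c_k^*(q)-z\cdot q$ is $0$, so $\gamma_k=\gamma(\cP^k,\cD^k)$. Proposition \ref{prop:nec} now gives the inequalities.

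For the converse, choose $y_k,\zeta_k$ with $\phi_k(y_k)+\psi_k(\zeta_k)-y_k\cdot\zeta_k\leq\gamma_{k+1}$. Let $P_k$ be the strict epigraph of $\phi_k$ together with the point $(y_k,\phi_k(y_k))$, and define $D_k$ likewise. These are pairs that satisfy \eqref{R}, so Proposition \ref{prop:three} applies, with $c_k=\delta_{\ell_k}$.
\end{proof}

\begin{rem}\label{rem:border}
Every l.s.c.\ function has an $F_\sigma$ strict epigraph. The attainment assumption cannot simply be deleted. Take $n=1$ and $\phi_1(x)=\frac12x^2+e^x$, and let all the other functions be $\frac12x^2$, so that every $\gamma_k$ is $0$. In a realization, choose primal and dual initial data at which $\gamma_2$ is attained. Let $y_i$ and $\zeta_i$ be the first components, after one step, of $1/i$-optimal primal and dual trajectories. By \eqref{eq:defect},
\[\tfrac12(y_i-\zeta_j)^2+e^{y_i}\leq1/i+1/j.\]
Taking $j=1$ shows that $\{y_i\}$ is bounded, whereas $j=i$ gives $e^{y_i}\to0$. So no realization exists.
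\end{rem}

\subsection{Two auxiliary states do not suffice}
Call a set of pairs $(x,\eta)$ \emph{doubly nonclosed} if it has a nonclosed section in each of the two variables. Fix a stage cost $E$ for the state space $\R^n\times\R^d$. For $c\in\Gamma_0(\R^d)$, let $S(c)$ be the characteristic set of the one-step problem with stage cost $E$ and terminal cost $\frac12|y|^2+c(z)$.

\begin{prop}\label{prop:lower}
If $d\leq1$, no set $S(c)$ is doubly nonclosed. If $d=2$, the family $\{S(c)\mid c\in\Gamma_0(\R^2)\}$ contains at most four doubly nonclosed sets.
\end{prop}
\begin{proof}
Write $X,\Pi\in\R^{n+d}$ for the primal and dual initial data, and put
\[G(X,z):=\min_y\{E(X,(y,z))+\tfrac12|y|^2\}.\]
Since $E$ has an affine minorant, the minimum is attained and $G\in\Gamma_0$. The formula for the conjugate of a sum with one finite term \cite[Theorem 16.4]{RocBook70} gives
\[G^*(\Pi,-q)=\min_\zeta\{E^*(\Pi,-(\zeta,q))+\tfrac12|\zeta|^2\}.\]
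Hence the sets $\cP^1$ and $\cD^1$ of the one-step problem are the projections of the epigraphs of
\[J(X,z):=G(X,z)+c(z)\quad\text{and}\quad J'(\Pi,q):=G^*(\Pi,-q)+c^*(q).\]
Thus $(X,\Pi)\in S(c)$ if and only if $J(X,z)+J'(\Pi,q)\leq X\cdot\Pi$ for some $z,q$. By the Fenchel--Young inequality, this condition on $(X,\Pi,z,q)$ is equivalent to
\begin{equation}\label{eq:two}
(\Pi,-q)\in\partial G(X,z)\quad\text{and}\quad q\in\partial c(z).
\end{equation}
The sets $Z:=\{z\mid G(\cdot,z)\not\equiv+\infty\}$ and $W:=\{q\mid G^*(\cdot,-q)\not\equiv+\infty\}$ do not depend on $c$.

Suppose that $S(c)$ is doubly nonclosed. Then $J$ and $J'$ are proper, and by \eqref{eq:sections} neither $\cP^1$ nor $\cD^1$ is closed. By \ref{F2} there are unit vectors $e,\nu\in\R^d$ with $J^\infty(0,e)\leq0$ and $(J')^\infty(0,\nu)\leq0$. By \ref{F1}, these inequalities read
\[\sup_{q\in\dom c^*}e\cdot q\leq\mu:=\inf_{q\in W}e\cdot q,\qquad\sup_{z\in\dom c}\nu\cdot z\leq\lambda:=\inf_{z\in Z}\nu\cdot z.\]
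So every solution of \eqref{eq:two} satisfies $\nu\cdot z=\lambda$ and $e\cdot q=\mu$. Moreover, $J$ is nonincreasing along $(0,e)$ and $J'$ along $(0,\nu)$. Hence \eqref{eq:two} remains true when $(z,q)$ is replaced by $(z+se,q+s'\nu)$ with $s,s'\geq0$. Since $S(c)\neq\emptyset$, it follows that $e\cdot\nu=0$. This proves the first assertion.

Let $d=2$, and put $z_s:=\lambda\nu+se$ and $q_s:=\mu e+s\nu$. We have shown that if $(X,\Pi)\in S(c)$, then \eqref{eq:two} holds with $(z,q)=(z_s,q_s)$ for all large $s$. In particular $q_s\in\partial c(z_s)$ for all large $s$, and therefore
\begin{equation}\label{eq:frame}
S(c)=\{(X,\Pi)\mid(\Pi,-q_s)\in\partial G(X,z_s)\text{ for all large }s\}.
\end{equation}
The right-hand side depends on $c$ only through the orthonormal frame $(e,\nu)$.

It remains to count the frames. Let $(e,\nu)$ and $(e',\nu')$ arise from two functions $c,c'$. The set $Z$ contains rays in the directions $e$ and $e'$, and the linear forms given by $\nu$ and $\nu'$ are bounded below on $Z$. Thus $e\cdot\nu'\geq0$ and $e'\cdot\nu\geq0$. If the frames have the same orientation, then $e\cdot\nu'=-e'\cdot\nu$. Both numbers then vanish, and $(e',\nu')=\pm(e,\nu)$. So there are at most two frames of each orientation.
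\end{proof}

\subsection{The characterization}
We can now state and prove the main result.

\begin{thm}\label{thm:main}
Let $n\geq1$ and let $C_k\subset\R^n\times\R^n$ for $k\geq1$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item A time-invariant problem with finitely many auxiliary states realizes the sets $C_k$.
\item A time-invariant problem with three auxiliary states realizes the sets $C_k$.
\item Every $C_k$ is admissible, and $C_k=\emptyset$ implies $C_{k+1}=\emptyset$.
\end{enumerate}
If each $C_k$ is nonempty and admissible for a given $V_k\in\Gamma_0(\R^n)$, the problem in (b) can be chosen so that, for all $k\geq1$,
\[\vartheta^k(x,z)=V_k(x)+\delta_{\ell_k}(z)\quad\text{and}\quad\omega^k=(\vartheta^k)^*.\]
For every $n\geq1$ there is a sequence satisfying (c) that no time-invariant problem with at most two auxiliary states realizes.
\end{thm}
\begin{proof}
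Clearly (b) implies (a). Assume (a). The statement about empty sets follows from \eqref{eq:rec}. If $C_k\neq\emptyset$, fix $(z_0,q_0)\in\gph\partial c_k$. By Proposition \ref{prop:nec}, the sets
\[\{(x,a)\mid(x,z_0,a)\in\cP^k\}\quad\text{and}\quad\{(\eta,b)\mid(\eta,q_0,b+z_0\cdot q_0)\in\cD^k\}\]
form a pair with contact set $C_k$. Proposition \ref{prop:adm} then gives (c).

Assume (c). If $C_k$ is nonempty and admissible for $V_k$, take the pair $(P_k,D_k)$ from Proposition \ref{prop:adm}. Any $(y_k,\zeta_k)\in C_k$ satisfies \eqref{R}, because $\alpha_k+\beta_k-y_k\cdot\zeta_k=0$. If $C_k=\emptyset$, take $P_k=\epi(\frac12|\cdot|^2+1)$ and $D_k=\epi\frac12|\cdot|^2$. This pair has gap $1$ and the next pair is the same, so \eqref{R} holds with $y_k=\zeta_k=0$. Now apply Proposition \ref{prop:three}. The contact set of the pair \eqref{eq:three} is
\[C_k\otimes(\ell_k\times\ell_k^\perp)=C_k\otimes\gph\partial\delta_{\ell_k}.\]
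This proves (b), and the lower boundaries in \eqref{eq:three} give the formulas for $\vartheta^k$ and $\omega^k$.

For the last assertion, identify $\R$ with the first coordinate axis of $\R^n$. For $j\geq1$ let
\[C_{2j-1}:=\{(x,x)\mid x\in\R^n\},\qquad C_{2j}:=\big(\{0\}\times(-1,0)\big)\cup\big((j,\infty)\times\{2\}\big).\]
These sets are admissible for $\frac12|x|^2$ and for $|x_1|+|x_1-1|$, respectively. Suppose that a time-invariant problem with $d$ auxiliary states realizes them. Then $\cC^{2j-1}$ is the graph of the subdifferential of $\frac12|y|^2+c_{2j-1}(z)$, so \eqref{eq:rec} gives
\[S(c_{2j-1})=\cC^{2j}=C_{2j}\otimes\gph\partial c_{2j}.\]
For $j=1,\ldots,5$ these are five distinct doubly nonclosed sets. Proposition \ref{prop:lower} yields $d\geq3$.
\end{proof}

\begin{rem}\label{rem:varying}
Time invariance costs exactly one state. Suppose that $L_t$ may depend on $t$, and that the horizons $k\leq T$ are prescribed. Then the proof of Proposition \ref{prop:three} works with $d=2$ and a fixed line, by applying Proposition \ref{prop:encode} to each $(\hat P_k,\hat D_k)$ separately. On the other hand, by Proposition \ref{prop:lower}, the two sets $C_1,C_2$ above cannot be realized with $d\leq1$ even by such a problem.
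\end{rem}

\section{Examples}
The Lagrangians of Theorem \ref{thm:main} take the value $+\infty$, and in general both qualification conditions fail for them. We now give time-invariant examples with more familiar data, in which one of the two conditions holds.

\subsection{Smooth problems without constraints}
When the data are finite, (H) holds at every horizon. By \eqref{eq:DHS} and Proposition \ref{prop:nec}, $\cC^k$ is then the part of $\gph\partial\vartheta^k$ that lies over the states from which \eqref{P} has a solution.

\begin{thm}\label{thm:smooth}
Let $A_1,A_2,\ldots$ be nonempty $F_\sigma$ subsets of $\R^n$, and let $q_k:=(k,k^2)$. There is a time-invariant problem on $\R^n\times\R^2$, with a finite convex $C^\infty$ Lagrangian and $g(x,z)=\frac12|x|^2$, such that for all $k\geq1$ and suitable constants $r_k$,
\[\vartheta^k(x,z)=\tfrac12|x|^2+q_k\cdot z+r_k,\qquad\cC^k=\{((x,z),(x,q_k))\mid x\in A_k,\ z\in\R^2\}.\]
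\end{thm}
\begin{proof}
Fix a convex $\chi\in C^\infty(\R)$ with $\chi=0$ on $(-\infty,0]$ and $0<\chi'\leq1$ on $(0,\infty)$.

\smallskip
\emph{Step 1: one set.} Let $A$ be an increasing union of closed sets $Y_m$. For each $m$ choose countably many smooth compactly supported functions $\R^n\to[0,m]$ that vanish on $Y_m$, in such a way that at each point outside $Y_m$ one of them equals $m$. List all these functions as $h_1,h_2,\ldots$. Then $\sup_ih_i(x)<\infty$ exactly when $x\in A$. Put
\[\rho_A(x,s):=\sum_{i\geq1}\varepsilon_i\,\chi(h_i(x)-s).\]
We choose $\varepsilon_i>0$ so small that $\varepsilon_ih_i\leq2^{-i}$ and $\varepsilon_i\|\nabla^2h_i\|\leq2^{-i}$ everywhere, and that the $i$-th term has $C^i$ norm at most $2^{-i}$ on the ball of radius $i$.

Then $\rho_A$ is smooth, nonnegative and nonincreasing in $s$. It is at most $1$ for $s\geq0$ and tends to $0$ as $s\to\infty$. It vanishes for some $s$ exactly when $x\in A$. The Hessian of the $i$-th term is a positive semidefinite matrix plus $\varepsilon_i\chi'\nabla^2h_i$ in the $x$-block. Hence $\frac12|x|^2+\rho_A(x,s)$ is convex.

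\smallskip
\emph{Step 2: the stage cost.} Let $A_0=\R^n$. For $k\geq0$ pick $y_k\in A_k$, put $u_k:=(-2k,1)$, and define the smooth convex function
\[m_k(x,z,y,z'):=\tfrac12|x|^2+\rho_{A_{k+1}}(x,u_k\cdot z')+q_{k+1}\cdot z-y_k\cdot y-q_k\cdot z'-\kappa_k.\]
The constant $\kappa_k$ is chosen so that $m_k\leq-k$ on the ball of radius $k$. We combine these functions by a standard implicit smoothing of the maximum. For $w=(x,z,y,z')$, let $E(w)$ be the solution $t$ of
\[\Sigma(w,t):=\sum_{k\geq0}\chi(m_k(w)-t+1)=\chi(1).\]
The sum is locally finite, so $\Sigma$ is smooth and jointly convex. As $t$ increases, $\Sigma$ decreases from $+\infty$ to $0$, with $\partial_t\Sigma<0$ wherever $\Sigma>0$. Thus $E$ is well defined, and it is smooth by the implicit function theorem. It is convex because $\epi E=\{\Sigma\leq\chi(1)\}$. Furthermore $E\geq m_k$, with equality wherever $m_j\leq m_k-1$ for all $j\neq k$.

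We have $(q_j-q_k)\cdot u_k=(j-k)^2$ and $u_j\cdot u_k>0$. For $s\geq0$ this gives
\[(m_j-m_k)(x,z,y,su_k)\leq(m_j-m_k)(x,z,y,0)+1-s(j-k)^2.\]
Since $\sup_jm_j(x,z,y,0)<\infty$, we get $E=m_k$ at $(x,z,y,su_k)$ for all large $s$.

\smallskip
\emph{Step 3: induction.} Suppose that $\vartheta^k$ has the stated form, and that \eqref{P} with horizon $k$ has a solution from $(y,z')$ exactly when $y\in A_k$. This is true for $k=0$, with $r_0=0$. Setting $r_{k+1}:=r_k-\kappa_k-\frac12|y_k|^2$, we obtain from $E\geq m_k$ that
\[E(w)+\vartheta^k(y,z')\geq\tfrac12|x|^2+q_{k+1}\cdot z+r_{k+1}+\rho_{A_{k+1}}(x,u_k\cdot z')+\tfrac12|y-y_k|^2.\]
Equality holds for $y=y_k$, $z'=su_k$ and $s$ large. Letting $s\to\infty$ gives the formula for $\vartheta^{k+1}$. The infimum over $(y,z')$ is attained exactly when $x\in A_{k+1}$, and in that case $y=y_k\in A_k$, so the first step extends to an optimal trajectory. This completes the induction. The formula for $\cC^k$ follows from the observation before the theorem.
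\end{proof}

Take $n=1$ and any set $K$ of positive integers. Let $A_k=\R$ for $k\in K$ and $A_k=\{0\}$ otherwise. We obtain a smooth problem in $\R^3$ for which $\cC^k=\gph\partial\vartheta^k$ exactly when $k\in K$. With $A_k=\mathbb{Q}$, a characteristic starts at $(x,z)$ exactly when $x$ is rational. Replacing $E(x,y)$ by $E^*(x,-y)$ and $g$ by $g^*$ exchanges \eqref{P} and \eqref{D}, and gives corresponding extended-valued examples that satisfy (H$'$).

The regularity in Theorem \ref{thm:smooth} cannot be raised to analyticity.

\begin{prop}
If $g$ and all the $L_t$ are finite, convex and real-analytic, then each $\cC^k$ is either empty or equal to $\gph\partial\vartheta^k$.
\end{prop}
\begin{proof}
Let $J(\xi,u)$ be the cost in \eqref{P}, where $u=(x_{\tau+1},\ldots,x_T)$. If $\cC^k\neq\emptyset$, then $J(\xi_0,\cdot)$ has a minimizer $u_0$ for some $\xi_0$. Let $J^\infty(0,e)\leq0$. Then $s\mapsto J(\xi_0,u_0+se)$ is constant for $s\geq0$, hence on $\R$ by analyticity. So $J^\infty(0,-e)\leq0$ by \ref{F1}. By \ref{F2} the set $\cP^k$ is closed, and \eqref{P} has a solution from every initial state.
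\end{proof}

\subsection{A Linear-Quadratic problem with state constraints}
This example is of the type studied in \cite[Section 4.1]{DHS}, with a compact control set and identity cost matrices. Let $\cX=\R^2\times\{0\}\subset\R^3$, which we identify with $\R^2$, and let $\mathbb D$ be its closed unit disc. For a compact convex set $\cU\subset\R^3$ with $\cU\cap\cX=\mathbb D$, consider
\[L(x,v)=\tfrac12|x|^2+\tfrac12|v|^2+\delta_\cX(x)+\delta_\cU(v),\qquad g(x)=\tfrac12|x|^2+\delta_\cX(x).\]
Condition (H$'$) holds because $L^*$ and $g^*$ are finite. The value functions do not depend on the choice of $\cU$, and they have subgradients at every point of $\cX$.

\begin{prop}
Let $\Theta=-\Theta$ be an $F_\sigma$ subset of the unit circle of $\cX$. The set $\cU$ can be chosen so that, for every horizon $k\geq1$ and every $\xi\in\cX$ with $|\xi|>2$, a characteristic starts at $\xi$ if and only if $\xi/|\xi|\in\Theta$.
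\end{prop}
\begin{proof}
The union of $\Theta$ and the open unit disc is convex and $F_\sigma$. By Lemma \ref{lem:lift}(a), it is the domain of some $h\in\Gamma_0(\R^2)$. The set
\[N:=\{(u,r)\in\R^2\times\R\mid r\leq h(0)-h(u)\}\]
is closed, convex and contains the origin. Let $\cU$ be the intersection of its polar $N^\circ$ with the closed ball of radius $2$. Then $\cU\cap\cX=\mathbb D$. For a unit vector $u\in\R^2$, the vector $(u,r)$ is normal to $\cU$ at $(u,0)$ exactly when $(u,r)\in N^{\circ\circ}=N$. Such an $r$ exists exactly when $u\in\Theta$.

The conditions \eqref{eq:EL} say that $x_t\in\cX$ and
\[\Delta p_t\in x_{t-1}+\cX^\perp,\qquad p_t-\Delta x_t\in\mathcal N_\cU(\Delta x_t),\qquad-p_T\in x_T+\cX^\perp.\]
The projection of a solution onto $\cX$ is a characteristic of the planar problem with control set $\mathbb D$. Only the middle inclusion restricts the third component of $p_t$. Hence a planar characteristic is such a projection if and only if $\Delta x_t\in\Theta$ at every time at which $p_t\neq\Delta x_t$.

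The planar problem satisfies (H) and (H$'$) and has a finite value function, so it has a characteristic from $\xi$. The states of any such characteristic form the unique optimal trajectory, which lies on $\R\xi$ by reflection symmetry. Thus $p_t\neq\Delta x_t$ implies $\Delta x_t=\pm\xi/|\xi|$.

It remains to see that $p_t\neq\Delta x_t$ for some $t$. Otherwise the trajectory would be optimal without the control constraint. The value functions of that regulator are $\frac\kappa2|x|^2$ with $\kappa\geq1$, so its first control has norm $\frac{\kappa}{1+\kappa}|\xi|\geq|\xi|/2>1$. This contradicts $\Delta x_{\tau+1}\in\mathbb D$.
\end{proof}

\section{Conclusion}
Without qualification conditions, and up to a decoupled auxiliary factor, the characteristic sets of a discrete-time convex Bolza problem are subject only to admissibility and to the persistence of the empty set. Time invariance adds no restriction; it raises the number of auxiliary states needed from two to three. For nonempty characteristic sets, conjugacy of the value functions at all horizons adds no restriction either. An extension of the theorem of \cite{DHS} must therefore use further structure. Real-analyticity together with the existence of one characteristic at the given horizon is enough, while $C^\infty$ regularity in its place is not.

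Two questions are left open. Corollary \ref{cor:values} does not decide which value functions occur when two consecutive gaps are equal and the first is not attained, and Remark \ref{rem:border} shows that further obstructions exist there. We have also not described the sequences that can be realized with fewer than three auxiliary states.

\begin{thebibliography}{99}

\bibitem{ADH}
S.~\'Alvarez, J.~Deride, and C.~Hermosilla.
\newblock On the value function of convex {B}olza problems governed by stochastic difference equations.
\newblock arXiv:2601.05207, 2026.

\bibitem{BCK69}
A.~Ben-Israel, A.~Charnes, and K.~O. Kortanek.
\newblock Duality and asymptotic solvability over cones.
\newblock {\em Bulletin of the American Mathematical Society}, 75:318--324, 1969.

\bibitem{BorWol81}
J.~M. Borwein and H.~Wolkowicz.
\newblock Regularizing the abstract convex program.
\newblock {\em Journal of Mathematical Analysis and Applications}, 83(2):495--530, 1981.

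\bibitem{DHS}
J.~Deride, C.~Hermosilla, and M.~Solla.
\newblock Subgradient evolution of value functions in discrete-time optimal control.
\newblock arXiv:2402.00289, 2024.

\bibitem{HerWol19}
C.~Hermosilla and P.~Wolenski.
\newblock A characteristic method for fully convex {B}olza problems over arcs of bounded variation.
\newblock {\em SIAM Journal on Control and Optimization}, 57(4):2873--2901, 2019.

\bibitem{Kle59}
V.~Klee.
\newblock Some characterizations of convex polyhedra.
\newblock {\em Acta Mathematica}, 102:79--107, 1959.

\bibitem{MaSun26}
J.~Ma and D.~Sun.
\newblock Solution set dimensions in convex optimization and primal--polar facial signatures.
\newblock arXiv:2610.16901, 2026.

\bibitem{Roc70}
R.~T. Rockafellar.
\newblock Conjugate convex functions in optimal control and the calculus of variations.
\newblock {\em Journal of Mathematical Analysis and Applications}, 32(1):174--222, 1970.

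\bibitem{RocBook70}
R.~T. Rockafellar.
\newblock {\em Convex Analysis}.
\newblock Princeton University Press, 1970.

\bibitem{RocWet83}
R.~T. Rockafellar and R.~J.-B. Wets.
\newblock Deterministic and stochastic optimization problems of {B}olza type in discrete time.
\newblock {\em Stochastics}, 10(3-4):273--312, 1983.

\bibitem{RocWetBook}
R.~T. Rockafellar and R.~J.-B. Wets.
\newblock {\em Variational Analysis}.
\newblock Springer, 1998.

\bibitem{RocWol00}
R.~T. Rockafellar and P.~R. Wolenski.
\newblock Convexity in {H}amilton--{J}acobi theory {I}: Dynamics and duality.
\newblock {\em SIAM Journal on Control and Optimization}, 39(5):1323--1350, 2000.

\bibitem{Sco25}
M.~S. Scott.
\newblock Bilateral facial reduction: qualification-free subdifferential calculus and exact duality.
\newblock arXiv:2510.12244, 2025.

\bibitem{Thi97}
L.~Thibault.
\newblock Sequential convex subdifferential calculus and sequential {L}agrange multipliers.
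\newblock {\em SIAM Journal on Control and Optimization}, 35(4):1434--1444, 1997.

\bibitem{Vie26}
J.~P. Vielma.
\newblock Convex analysis for composite functions without {$K$}-convexity.
\newblock arXiv:2601.10843, 2026.

\end{thebibliography}

\end{document}
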